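\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Greedy stochastic Sinkhorn algorithms adapt to the effective dimension of the marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greenkhorn and the Greedy Stochastic Sinkhorn algorithms of Abid and Gower solve an $n\times n$ entropy-regularized optimal transport problem by rescaling one row or column at a time. To reach marginal error $\epsilon$, the known guarantees are $O(Ln/\epsilon^2)$ updates for the family and $O(Ln/\epsilon)$ for Greenkhorn, where $L$ is a logarithmic condition number. We prove the bound $O(LN_\Psi/\epsilon+Ln\log(1/\epsilon))$, where $N_\Psi\le 4n$ depends on the sampling rule $\Psi$ and on the marginals $r,c$. For sufficiently greedy rules, $N_\Psi$ is of the order of $N=(\sum_i\sqrt{r_i}+\sum_j\sqrt{c_j})^2$, which can stay bounded as $n$ grows. We also show that, in the regime of low penalization, no order of updates improves on the term $LN/\epsilon$, whereas Sinkhorn and uniform sampling need order $Ln/\epsilon$ updates. Greedy selection is thus optimal in the worst case, and it can be faster than Sinkhorn by a factor of order $n$.
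\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two histograms through the cheapest way of moving one onto the other, and it is now a standard tool in machine learning. Most practical solvers follow \citet{Cuturi}: they add an entropic penalty, which turns the problem into one of matrix scaling, and then repeatedly rescale rows and columns. The Sinkhorn algorithm visits all of them in turn. The Greenkhorn algorithm of \citet{AWR} picks the one whose constraint is most violated. The Greedy Stochastic Sinkhorn algorithms of \citet{AG} pick one at random, with a probability that grows with its violation.

Greedy rules need fewer updates in experiments, but their guarantees have been no better than those of blind rules. \citet{AG} proved the same $O(n/\epsilon^2)$ bound for every member of their family, uniform sampling included. The dependence on $\epsilon$ was improved to $O(n/\epsilon)$ updates for Sinkhorn by \citet{DGK}, for Greenkhorn by \citet{LHJ} and \citet{LYW}, and for a semi-stochastic variant by \citet{LWKN}. In all of these results the dimension $n$ multiplies the leading term.

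\textbf{Our contribution}: We replace $n/\epsilon$ by $N_\Psi/\epsilon+n\log(1/\epsilon)$, where $N_\Psi$ is an effective dimension determined by the marginals and the sampling rule. The algorithms are unchanged, and the bound holds for the last iterate. It saves a factor $1/\epsilon$ for the whole family. For Greenkhorn and nearby rules it improves on the best previous bound by a factor that is as large as $n$ when the marginals are far from uniform. We then prove a matching lower bound for arbitrary orders of updates, together with larger lower bounds for Sinkhorn, for uniform sampling and for mildly greedy sampling. To our knowledge, these are the first worst-case results that separate the rules.

\subsection{The Optimal Transport problem}

Let $n\ge2$, let $r,c\in\R^n$ be probability vectors with positive entries, and let $C\in\R_+^{n\times n}$ be a cost matrix. Write $r(T)=T\mathbf 1$ and $c(T)=T^\top\mathbf 1$. The OT problem is to minimize $\dotprod{T,C}$ over the transport polytope
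\[
U_{r,c}\eqdef\{T\in\R_+^{n\times n}\mid r(T)=r,\ c(T)=c\}.
\]

\subsection{Entropic regularization and the Sinkhorn algorithm}

Adding $\lambda^{-1}\sum_{ij}T_{ij}\log T_{ij}$ to the objective leads to the following problem, with $A=e^{-\lambda C}$ taken entrywise. Call $B=D(u)AD(v)$ a \emph{scaling} of $A$, where $u,v$ are positive vectors and $D(u)$ is the diagonal matrix built from $u$. We seek a scaling that lies in $U_{r,c}$. One exists for every positive matrix $A$ \citep{Sinkhorn}, and from now on $A$ is any such matrix.

To \emph{update} row $i$ is to set $u_i=r_i/(Av)_i$, and to update column $j$ is to set $v_j=c_j/(A^\top u)_j$. One \emph{sweep} of the Sinkhorn algorithm updates all rows and then all columns, so it counts as $2n$ updates.

{\bf Notation:} The error of a scaling $B$ is
\[
\dist(B)\eqdef\norm{r(B)-r}_1+\norm{c(B)-c}_1 .
\]
With $x=\log u$ and $y=\log v$, the dual objective and the gap of $B$ are
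\[
f(x,y)\eqdef\sum_{i,j}A_{ij}e^{x_i+y_j}-\dotprod{r,x}-\dotprod{c,y},
\qquad F(B)\eqdef f(x,y)-\min f .
\]
The function $f$ is convex with gradient $(r(B)-r,\,c(B)-c)$, so its minimizers are the solutions of the scaling problem. We write $s$ for the sum and $\ell$ for the smallest of the entries of $A$, and we set
\[
L\eqdef\log\frac s\ell,\qquad
\kappa\eqdef\max_{i,j,i',j'}\log\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}} .
\]
The number $\kappa$ is the projective diameter of \citet{Birkhoff}. It is the same for all scalings of $A$. As in \citet{AWR}, bounds written in terms of $L$ assume the normalization $s=1$. Finally, $w\eqdef(r,c)\in\R^{2n}$, $\norm w_\beta=(\sum_iw_i^\beta)^{1/\beta}$ for every $\beta>0$, and $\log_+=\max\{0,\log\}$.

\subsection{The Greenkhorn algorithm}

Let $\rho(a,b)=b-a+a\log(a/b)\ge0$. The vector of \emph{violations} $\rho(B)\in\R_+^{2n}$ lists the numbers $\rho(r_i,r_i(B))$ followed by the numbers $\rho(c_j,c_j(B))$. Greenkhorn always updates a row or column of largest violation.

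\citet{AWR} showed that it reaches error $\epsilon$ within $28nL/\epsilon^2$ updates. \citet[Theorem~3.7]{LHJ} obtained
\[
O\Big(\frac n\epsilon\Big(\lambda\norm C_\infty+\log\frac1{\min_iw_i}\Big)\Big),
\]
and \citet{LYW} removed the logarithmic term by starting from $(u,v)=(r,c)$. These are the best bounds we know of that are polynomial in $\lambda\norm C_\infty$. Linear rates are available for Sinkhorn \citep{FL} and for Greenkhorn \citep{KSP}, with constants that are exponential in this quantity. For full Sinkhorn sweeps, \citet{Wang} gives a sharp $O(1/k)$ rate, and \citet{He} gives faster rates under a density condition and lower bounds without it.

\section{Greedy Stochastic Sinkhorn and the effective dimension}

\begin{definition}[\citealp{AG}]
An increasing probability function is a map of the form
$\Psi(h)=\big(g(h_i)/\sum_{j}g(h_j)\big)_{i=1,\dots,2n}$ on $\R_+^{2n}\setminus\{0\}$, where $g:\R_+\to\R_+$ is nondecreasing and is positive on $(0,\infty)$.
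\end{definition}

Uniform sampling is the case $g=1$, and softmax sampling is the case of an exponential $g$. We write $\Psi_\alpha$ for the rule given by $g(t)=t^\alpha$, with $\alpha>0$. We write $\Psi_\infty$ for the Greenkhorn rule, which puts all its mass on one largest entry of $h$.

The Greedy Stochastic Sinkhorn algorithm starts from $A^0=A$, that is from $u^0=v^0=\mathbf 1$. Given $A^k=D(u^k)AD(v^k)$, it draws one of the $2n$ rows and columns from the distribution $\Psi(\rho(A^k))$ and updates it to obtain $A^{k+1}$. If $\rho(A^k)=0$, the problem is solved and we set $A^{k+1}=A^k$. An iteration can be implemented in $O(n)$ operations \citep[Section~4.1]{AG}.

Our rates are governed by the following two quantities.

\begin{definition}
The effective dimension of the marginals, and the effective dimension under the rule $\Psi$, are
\[
N\eqdef\Big(\sum_{i=1}^{2n}\sqrt{w_i}\Big)^2,\qquad
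N_\Psi\eqdef\sup_{h\in\R_+^{2n}\setminus\{0\}}
\frac{\big(\sum_{i=1}^{2n}\sqrt{w_ih_i}\big)^2}{\dotprod{\Psi(h),h}} .
\]
\end{definition}

We have $4\le N\le4n$, with equality on the right for uniform marginals. If each marginal has all but a mass $\mu$ on $d$ bins, as for an image on a faint background, then $N\le8(d+\mu n)$. If the sorted entries of $r$ and $c$ are proportional to $i^{-\zeta}$, then $N=\Theta(n^{2-\zeta})$ for $1<\zeta<2$, and $N=O(1)$ for $\zeta>2$.

Square roots appear because $\rho(a,b)\approx(b-a)^2/(2a)$ when $b$ is close to $a$. Near a solution, Greenkhorn therefore resembles the Gauss--Southwell--Lipschitz rule with coordinate constants $w_i$. \citet{Nutini} analysed that rule, for smooth strongly convex functions, in an $\ell_1$ norm weighted by the square roots of these constants.

\section{Convergence analysis}

We state the main theorem and comment on it before giving the proof.

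\begin{theorem}\label{theo:main}
Let $\Psi$ be an increasing probability function or $\Psi_\infty$, let $R\ge1+\kappa$, and let $\epsilon>0$. Then $\E{\dist(A^k)}\le\epsilon$ for every
\begin{equation}\label{eq:main}
k\ \ge\ K(\epsilon)\eqdef4R\left(\frac{N_\Psi}{\epsilon}+n+n\log_+\frac{F(A)}{R\epsilon}\right).
\end{equation}
In particular, if $s=1$ and $\epsilon\le1$, the conclusion holds for every
\begin{equation}\label{eq:mainL}
k\ \ge\ 8\left(\frac{N_\Psi}{\epsilon}+n\log\frac e\epsilon\right)\log\frac s\ell .
\end{equation}
\end{theorem}

\begin{enumerate}
\item Every rule has $N_\Psi\le4n$ (Lemma~\ref{lem:N}), so $40nL/\epsilon$ iterations always suffice. Theorem~2 of \citet{AG} gives the same conclusion for some $k\le28nL/\epsilon^2$.
\item Greenkhorn has $N_\Psi=N$. In its bound the dimension $n$ multiplies only $\log(e/\epsilon)$, and the gain over $nL/\epsilon$ is of order $\min\{n/N,\ 1/(\epsilon\log(e/\epsilon))\}$.
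\item The starting point of \citet{LYW} corresponds to $A=D(r)e^{-\lambda C}D(c)$. There we may take $R=1+2\lambda\norm C_\infty$, and $F(A)\le R$ by \eqref{eq:F0} below. Hence $K(\epsilon)\le4R(N_\Psi/\epsilon+n\log(e/\epsilon))$ for $\epsilon\le1$. When $\lambda\norm C_\infty\ge1$, this is the same gain over their bound.
\end{enumerate}

\subsection{Useful lemmas}

The identity in the first lemma is due to \citet{AWR}. The monotonicity is classical for full sweeps \citep[see][]{Pukelsheim}.

\begin{lemma}\label{lem:step}
If $B^+$ is obtained from a scaling $B$ by updating the row or column with index $i\in\{1,\dots,2n\}$, then
\[
F(B)-F(B^+)=\rho_i(B)\qquad\text{and}\qquad\dist(B^+)\le\dist(B).
\]
\end{lemma}

\begin{proof}
Consider a row, the case of a column being identical. The total mass decreases by $r_i(B)-r_i$ and $x_i$ increases by $\log(r_i/r_i(B))$, which gives the identity. The row error decreases by $|r_i(B)-r_i|$. All entries of the row move in the same direction, so their absolute changes add up to this same number. The column error can therefore increase by no more than that.
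\end{proof}

The next inequality takes the place of Pinsker's inequality. It is applied to each coordinate separately and does not require the violation to be small.

\begin{lemma}\label{lem:scalar}
For all $a,b>0$ we have $|b-a|\le\rho(a,b)+\sqrt{2a\,\rho(a,b)}$.
\end{lemma}

\begin{proof}
By homogeneity assume $a=1$, and write $\rho=b-1-\log b$. If $b\le1$, then $\rho\ge(1-b)^2/2$. If $b=e^z$ with $z\ge0$, then $b-1=\rho+z$ and $\rho=e^z-1-z\ge z^2/2$.
\end{proof}

\citet{DGK} and \citet{LHJ} bound the gap by the error times a bound on the dual iterates. The following version holds for every scaling, so we need no control on the iterates and no lower bound on the marginals.

\begin{lemma}\label{lem:gap}
Every scaling $B$ of $A$ satisfies $F(B)\le\norm{\rho(B)}_1+\kappa\dist(B)$.
\end{lemma}

\begin{proof}
For positive vectors $v,v'$ and any indices $i,i'$, the definition of $\kappa$ gives
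\[
(Av)_i(Av')_{i'}=\sum_{j,j'}A_{ij}A_{i'j'}v_jv'_{j'}\le e^\kappa(Av')_i(Av)_{i'} .
\]
Thus the entries of $\log(Av)-\log(Av')$ lie in an interval of length $\kappa$. Consequently
\begin{equation}\label{eq:osc}
\dotprod{d,\log(Av)-\log(Av')}\le\frac\kappa2\norm d_1
\qquad\text{whenever }\sum_id_i=0 .
\end{equation}
The same holds with $A^\top$ in place of $A$.

Let $B=D(u)AD(v)$. Update all rows of $B$ to get $B'=D(u')AD(v)$, and then all columns of $B'$ to get $B''$. Both matrices have total mass one, and by Lemma~\ref{lem:step} both have error at most $\dist(B)$. Updating a row leaves the other row sums unchanged, and likewise for columns. So Lemma~\ref{lem:step} also gives
\begin{equation}\label{eq:split}
F(B)=\sum_i\rho(r_i,r_i(B))+\sum_j\rho(c_j,c_j(B'))+F(B'').
\end{equation}
Put $z=\log(A^\top u)-\log(A^\top u')$, so that $c_j(B)=c_j(B')e^{z_j}$. Using $1-e^{z_j}\le-z_j$ and \eqref{eq:osc},
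\begin{align*}
\sum_j\big[\rho(c_j,c_j(B'))-\rho(c_j,c_j(B))\big]
&=\sum_j\big[c_j(B')(1-e^{z_j})+c_jz_j\big]\\
&\le\dotprod{c-c(B'),z}\le\frac\kappa2\dist(B).
\end{align*}
Let $(u^*,v^*)$ solve the scaling problem. Then $u'_i=r_i/(Av)_i$ and $u_i^*=r_i/(Av^*)_i$. Since $f$ is convex and $c(B'')=c$,
\begin{align*}
F(B'')&\le\dotprod{r(B'')-r,\ \log u'-\log u^*}\\
&=\dotprod{r(B'')-r,\ \log(Av^*)-\log(Av)}
\overset{\eqref{eq:osc}}{\le}\frac\kappa2\dist(B).
\end{align*}
Substituting both estimates into \eqref{eq:split} proves the lemma.
\end{proof}

The last lemma is the only place where the form of the sampling rule matters. Its first claim is the Chebyshev argument of \citet{AG}.

\begin{lemma}\label{lem:N}
If $\Psi$ is an increasing probability function or $\Psi_\infty$, then
\[
\norm h_1\le2n\dotprod{\Psi(h),h}\qquad\text{and}\qquad N\le N_\Psi\le4n .
\]
Moreover $N_{\Psi_\infty}=N$, and with $\beta=(1+\alpha)/(1+2\alpha)$,
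\begin{equation}\label{eq:Nalpha}
N_{\Psi_\alpha}\le(2n)^{\frac1{1+\alpha}}\norm w_\beta\le N\Big(\frac{4n}N\Big)^{\frac1{1+\alpha}} .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is clear for $\Psi_\infty$. For the other rules it follows by expanding $\sum_{i,j}(g(h_i)-g(h_j))(h_i-h_j)\ge0$. Since $\norm w_1=2$, the Cauchy--Schwarz inequality gives $(\sum_i\sqrt{w_ih_i})^2\le2\norm h_1$, and so $N_\Psi\le4n$. Taking $h=\mathbf 1$ gives $N_\Psi\ge N$. The bound $(\sum_i\sqrt{w_ih_i})^2\le N\max_ih_i$ gives $N_{\Psi_\infty}=N$.

For $\Psi_\alpha$, H\"older's inequality gives
\[
\sum_ih_i^\alpha\le(2n)^{\frac1{1+\alpha}}\norm h_{1+\alpha}^\alpha,
\qquad
\Big(\sum_i\sqrt{w_ih_i}\Big)^2\le\norm w_\beta\norm h_{1+\alpha},
\]
the second with the conjugate exponents $2\beta$ and $2+2\alpha$. The first of these implies $\dotprod{\Psi_\alpha(h),h}\ge(2n)^{-1/(1+\alpha)}\norm h_{1+\alpha}$, and the left inequality in \eqref{eq:Nalpha} follows. For the right one, note that $\frac1\beta=2\cdot\frac\alpha{1+\alpha}+\frac1{1+\alpha}$. H\"older's inequality then gives $\norm w_\beta\le\norm w_{1/2}^{\alpha/(1+\alpha)}\norm w_1^{1/(1+\alpha)}$, and $\norm w_{1/2}=N$.
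\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}

The summation below is an integral form of the two-phase argument of \citet{DGK}.

\begin{proof}
Let $\Gamma(G)=2nG+\sqrt{2N_\Psi G}$ for $G\ge0$. For a scaling $B$, let $G(B)=\dotprod{\Psi(\rho(B)),\rho(B)}$, with $G(B)=0$ if $\rho(B)=0$. Summing Lemma~\ref{lem:scalar} over all rows and columns, and then using Lemma~\ref{lem:N} and the definition of $N_\Psi$, we get
\[
\dist(B)\le\norm{\rho(B)}_1+\sqrt2\sum_{i=1}^{2n}\sqrt{w_i\rho_i(B)}\le\Gamma(G(B)).
\]
Lemma~\ref{lem:gap} now gives
\[
F(B)\le2nG(B)+\kappa\,\Gamma(G(B))\le R\,\Gamma(G(B)).
\]

Let $D_t=\E{\dist(A^t)}$ and $F_t=\E{F(A^t)}$. By Lemma~\ref{lem:step}, both sequences are nonincreasing and $G_t\eqdef F_t-F_{t+1}=\E{G(A^t)}$. As $\Gamma$ is concave, Jensen's inequality yields
\begin{equation}\label{eq:rec}
\max\{D_t,\ F_t/R\}\le2nG_t+\sqrt{2N_\Psi G_t}.
\end{equation}

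Suppose that $D_k>\epsilon$, and fix $t\le k$. Then $D_t>\epsilon$, so $z_t=\max\{\epsilon,F_t/R\}$ is at most the right side of \eqref{eq:rec}. Since $\sqrt{2N_\Psi G_t}\le z_t/2+N_\Psi G_t/z_t$, we obtain
\[
1\le G_t\,\varphi(z_t),\qquad\text{where}\quad\varphi(z)=\frac{4n}z+\frac{2N_\Psi}{z^2}.
\]
The function $\varphi$ is decreasing, and therefore
\[
1\le R\int_{F_{t+1}/R}^{F_t/R}\varphi(\max\{\epsilon,z\})\,dz .
\]
Summing over $t=0,\dots,k$ and splitting the integral at $\epsilon$,
\[
k+1\le R\left(\epsilon\varphi(\epsilon)+4n\log_+\frac{F(A)}{R\epsilon}+\frac{2N_\Psi}\epsilon\right)=K(\epsilon).
\]
Hence $D_k\le\epsilon$ whenever $k\ge K(\epsilon)$.

It remains to deduce \eqref{eq:mainL}. We first observe that
\begin{equation}\label{eq:F0}
s\le1\ \text{ and }\ A_{ij}\ge e^{-M}r_ic_j\ \text{ for all }i,j
\quad\Longrightarrow\quad F(A)\le M .
\end{equation}
Indeed $f(0,0)=s\le1$, while the inequality $e^z\ge1+z$ gives $f\ge1-M$ everywhere. When $s=1$, this applies with $M=L$. Next, two entries of $A$ in different positions have product at most $s^2/4$. Thus $\kappa\le2L-\log4$, and we may take $R=2L$. Substituting in \eqref{eq:main} gives \eqref{eq:mainL}.
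\end{proof}

\begin{corollary}\label{cor:rules}
Let $s=1$ and $\epsilon\le1$. The expected error is at most $\epsilon$ after $O\big(L(N'/\epsilon+n\log(e/\epsilon))\big)$ iterations, where
\begin{itemize}
\item $N'=n$ for every increasing probability function;
\item $N'=\sqrt{nN}$ for the proportional rule $\Psi_1$;
\item $N'=N$ for Greenkhorn and for $\Psi_\alpha$ with $\alpha\ge\log n$.
\end{itemize}
\end{corollary}

\begin{proof}
Combine \eqref{eq:mainL} with Lemma~\ref{lem:N}. In the last case, $N\ge4$ gives $(4n/N)^{1/(1+\alpha)}\le e$.
\end{proof}

The middle term of \eqref{eq:Nalpha} can give more. For power-law marginals with $1<\zeta<3/2$, it shows that $N_{\Psi_1}=O(n^{2-\zeta})=O(N)$.

\subsection{Convergence with high probability}

\begin{corollary}
In the setting of Theorem~\ref{theo:main}, let $0<\delta<1$. With probability at least $1-\delta$, we have $\dist(A^k)\le\epsilon$ simultaneously for all $k\ge\lceil K(\epsilon/2)\rceil\,\lceil\log_2(1/\delta)\rceil$.
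\end{corollary}

\begin{proof}
Every iterate has projective diameter $\kappa$ and gap at most $F(A)$, so Theorem~\ref{theo:main} can be applied with that iterate as the starting matrix. By Markov's inequality, each block of $\lceil K(\epsilon/2)\rceil$ iterations ends with error at most $\epsilon$ with probability at least $1/2$, conditionally on the past. The error never increases afterwards.
\end{proof}

\section{Lower bounds}

We now show that the effective dimension is the right quantity. Parts (a) and (b) below apply to every sequence of updates, even one chosen with full knowledge of the solution. Throughout this section $\gamma=10^{-6}$, a constant that we have not tried to optimize.

\begin{theorem}\label{theo:lower}
Let $\tilde r,\tilde c\in\R^n$ be positive probability vectors with entries at most $1/2$. Let $0<\epsilon\le1/200$ and $\kappa\ge4\log(1/\epsilon)$. There are marginals $r,c$, entrywise within a factor $3$ of $\tilde r,\tilde c$ and independent of $\kappa$, and a positive matrix $A$ with $s=1$ and projective diameter $\kappa$, for which the following hold.
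\begin{enumerate}
\item[(a)] Every sequence of $k$ updates that reaches error at most $\epsilon$ has $k\ge\kappa\,(\gamma N/\epsilon-n)$.
\item[(b)] Let $\Lambda=\log(1/\min_iw_i)$. If $\kappa\ge32\Lambda$, then $L\le\kappa$, and every such sequence also has $k\ge n\kappa/(48\Lambda)$.
\item[(c)] Sinkhorn needs at least $\gamma\kappa/\epsilon$ sweeps. Under uniform sampling, $\Prob{\dist(A^k)\le\epsilon}\le1/2$ for all $k\le\gamma n\kappa/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theo:alpha}
Let $n\ge4$ be even, $0<\epsilon\le\gamma/n$ and $\kappa\ge4\log(1/\epsilon)$. There is an instance with $s=1$, projective diameter $\kappa$ and $N\le20$ on which, for every $\alpha>0$, the rule $\Psi_\alpha$ has
\[
\Prob{\dist(A^k)\le\epsilon}\le\frac12\qquad\text{for all }k\le\gamma\,n^{\frac1{1+2\alpha}}\,\frac\kappa\epsilon .
\]
\end{theorem}

We draw three conclusions, all for $\kappa\ge\max\{4\log(1/\epsilon),32\Lambda\}$. This is the regime of low penalization. A condition of this kind is needed, because convergence is eventually linear when $\kappa$ is fixed.
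\begin{enumerate}
\item If $\epsilon\log(1/\epsilon)\le\gamma N/(2n)$, then (a) matches the bound \eqref{eq:mainL} for Greenkhorn up to an absolute constant. The optimal worst-case number of updates is $\Theta(LN/\epsilon)$. For the remaining $\epsilon\le1/200$, parts (a) and (b) together give $\Omega(L(N/\epsilon+n)/\Lambda)$, which matches up to logarithmic factors.
\item If $N=O(1)$ and $\epsilon\le1/(n\log n)$, then on the instance of Theorem~\ref{theo:lower} both Sinkhorn and uniform sampling need $\Omega(n)$ times as many updates as Greenkhorn.
\item The rule $\Psi_\alpha$ achieves the leading term $O(LN/\epsilon)$ on all instances if and only if $\alpha=\Omega(\log n)$.
\end{enumerate}

\subsection{A two-block instance}

Split the rows into nonempty sets $I_1,I_2$ and the columns into nonempty sets $J_1,J_2$. Let $p,q\in\R^n$ be positive vectors such that $p$ sums to one on each $I_a$ and $q$ sums to one on each $J_b$. Let $\theta=e^{-\kappa/2}$. For $i\in I_a$ and $j\in J_b$ define
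\begin{equation}\label{eq:inst}
\begin{gathered}
A_{ij}=H_{ab}\,p_iq_j,\qquad H=\frac1{2(1+\theta)}\begin{pmatrix}1&\theta\\ \theta&1\end{pmatrix},\\
r_i=\big(\tfrac12-(-1)^a\epsilon\big)p_i,\qquad c_j=\big(\tfrac12+(-1)^b\epsilon\big)q_j .
\end{gathered}
\end{equation}
Then $s=1$, the projective diameter is $\kappa$, and $\dist(A)=4\epsilon$. Transposing and exchanging the labels $1$ and $2$ gives an instance of the same form, so every statement about rows has a counterpart for columns.

Fix any sequence of updates, with iterates $A^t=D(u^t)AD(v^t)$ and $x^t=\log u^t$. By Lemma~\ref{lem:step}, $\dist(A^t)\le4\epsilon$ for all $t$. Define the averages
\[
\bar u_a^t=\sum_{i\in I_a}p_iu_i^t,\qquad\bar v_b^t=\sum_{j\in J_b}q_jv_j^t .
\]
The block $I_a\times J_b$ of $A^t$ has mass $M_{ab}^t=H_{ab}\bar u_a^t\bar v_b^t$. The mass $m_a^t=M_{a1}^t+M_{a2}^t$ is within $4\epsilon$ of $\sum_{i\in I_a}r_i$, and so it lies in $[2/5,3/5]$. Moreover
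\begin{equation}\label{eq:rows}
r_i(A^t)=p_i\,m_a^t\,u_i^t/\bar u_a^t\qquad\text{for }i\in I_a .
\end{equation}

The next lemma rests on two facts. One of the averages has to travel far, and the individual coordinates have to stay close to it on the way. The resulting trade-off between update frequency and lag is the one behind the square-root rule of broadcast scheduling \citep{AW}.

\begin{lemma}\label{lem:lag}
In \eqref{eq:inst}, let $\epsilon\le1/200$ and $\kappa\ge4\log(1/\epsilon)$. Suppose that $\dist(A^k)\le\epsilon$, and let $k_i$ be the number of updates of row $i$ among the first $k$ updates. Then $\bar u_1^k/\bar u_2^k\ge e^{\kappa/4}$, so some $a$ has $|\log\bar u_a^k|\ge\kappa/8$. For this $a$,
\begin{equation}\label{eq:lag}
\sum_{i\in I_a}\frac{p_i}{16k_i+\kappa}\le\frac{100\epsilon}\kappa
\qquad\text{and}\qquad
\sum_{i\in I_a}p_ik_i\ge\frac\kappa{3200\epsilon}.
\end{equation}
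\end{lemma}

\begin{proof}
The targets of $I_1$ and $J_1$ differ in total mass by $2\epsilon$, so
\[
M_{12}^k-M_{21}^k=\sum_{i\in I_1}r_i(A^k)-\sum_{j\in J_1}c_j(A^k)\ge2\epsilon-\dist(A^k)\ge\epsilon .
\]
Since $M_{22}^k\le1$, we get $\theta\,\bar u_1^k/\bar u_2^k=M_{12}^k/M_{22}^k\ge\epsilon\ge e^{-\kappa/4}$. This is the first claim.

Fix $a$ as in the statement and write $\xi^t=\log\bar u_a^t$, so that $\xi^0=0$. By \eqref{eq:rows} and the triangle inequality,
\[
m_a^t\sum_{i\in I_a}p_i\big|e^{x_i^t-\xi^t}-1\big|
\le\sum_{i\in I_a}|r_i(A^t)-r_i|+\Big|m_a^t-\sum_{i\in I_a}r_i\Big|\le8\epsilon .
\]
Using $m_a^t\ge2/5$ and $|e^z-1|\ge\frac12\min\{1,|z|\}$, we obtain
\begin{equation}\label{eq:track}
\sum_{i\in I_a}p_i\min\{1,|x_i^t-\xi^t|\}\le40\epsilon\qquad\text{for all }t .
\end{equation}

The value $\xi^t$ changes only when a row of $I_a$ is updated, and it then changes by the same amount as $\log m_a^t$. As $m_a^t\ge2/5$ stays in an interval of length $8\epsilon$, we have $|\xi^{t+1}-\xi^t|\le20\epsilon$. Choose an interval $Z$ of length $\kappa/8$ lying between $\xi^0$ and $\xi^k$. Every $z\in Z$ is within $10\epsilon$ of some $\xi^t$ with $t\le k$. Setting
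\[
d_i(z)=\min\Big\{1,\ \min_{0\le t\le k}|x_i^t-z|\Big\},
\]
we deduce from \eqref{eq:track} that $\sum_{i\in I_a}p_id_i(z)\le50\epsilon$ for every $z\in Z$.

Now draw $z$ uniformly from $Z$. The coordinate $x_i$ takes at most $k_i+1$ values, and $\kappa\ge16$. So for $0\le\tau<1$,
\[
\Prob{d_i(z)\le\tau}\le\frac{2\tau(k_i+1)}{\kappa/8}\le\mu_i\tau,
\qquad\text{where}\quad\mu_i=\frac{16k_i+\kappa}\kappa\ge1 .
\]
Thus $\E{d_i(z)}\ge\int_0^{1/\mu_i}(1-\mu_i\tau)\,d\tau=1/(2\mu_i)$, and the first inequality in \eqref{eq:lag} follows. By Jensen's inequality it implies $16\sum_{i\in I_a}p_ik_i+\kappa\ge\kappa/(100\epsilon)$. Since $\epsilon\le1/200$, this gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}

\begin{proof}
Sort $\tilde r$ in nonincreasing order, and let $I_1$ and $I_2$ be the indices in odd and in even positions. Write $\tilde r(I_a)=\sum_{i\in I_a}\tilde r_i$ and $\sigma_a=\sum_{i\in I_a}\sqrt{\tilde r_i}$. An alternating sum of nonincreasing positive terms lies between zero and its first term. Hence $\tilde r(I_a)\in[1/4,3/4]$ and $0\le\sigma_1-\sigma_2\le1$. As $\sigma_2\ge\sqrt{\tilde r(I_2)}\ge1/2$, each $\sigma_a$ is at least $(\sigma_1+\sigma_2)/4$.

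Set $p_i=\tilde r_i/\tilde r(I_a)$ for $i\in I_a$. Define $J_1,J_2$ and $q$ from $\tilde c$ in the same way, and take the instance \eqref{eq:inst}. Its marginals are within a factor $3$ of $\tilde r,\tilde c$, and each of the four index sets has at least $n/3$ elements.

(a) By symmetry we may assume that $\sum_i\sqrt{r_i}\ge\sqrt N/2$. For both values of $a$,
\[
\sum_{i\in I_a}\sqrt{p_i}\ge\sigma_a\ge\frac1{4\sqrt3}\sum_{i=1}^n\sqrt{r_i}\ge\sqrt{\frac N{192}} .
\]
For the value of $a$ given by Lemma~\ref{lem:lag}, the Cauchy--Schwarz inequality yields
\[
\frac N{192}\le\Big(\sum_{i\in I_a}\frac{p_i}{16k_i+\kappa}\Big)\sum_{i\in I_a}(16k_i+\kappa)
\overset{\eqref{eq:lag}}{\le}\frac{100\epsilon}\kappa(16k+n\kappa),
\]
which implies (a).

(b) We have $\ell\ge\theta e^{-2\Lambda}/4$ and $\Lambda\ge\log2$, so $L\le\kappa/2+4\Lambda\le\kappa$. Next, $\bar u_1^k\bar v_1^k=M_{11}^k/H_{11}\le4$, so Lemma~\ref{lem:lag} gives $\bar u_2^k\bar v_1^k\le4e^{-\kappa/4}$. One of these two factors is at most $2e^{-\kappa/8}$, and by symmetry we may assume it is $\bar u_2^k$. Let $i\in I_2$. Each update of row $i$ multiplies $u_i$ by $r_i/r_i(A^t)\ge r_i\ge e^{-\Lambda}$. Therefore
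\[
e^{-\Lambda k_i}\le u_i^k\le\bar u_2^k/p_i\le e^{2\Lambda-\kappa/8}.
\]
This gives $k_i\ge\kappa/(8\Lambda)-2\ge\kappa/(16\Lambda)$. Summing over $I_2$ proves (b).

(c) After $t$ sweeps every $k_i$ equals $t$, so \eqref{eq:lag} requires $t\ge\kappa/(3200\epsilon)$. Under uniform sampling, $\E{\sum_{i=1}^np_ik_i}=k/n$. By \eqref{eq:lag} and Markov's inequality, $\Prob{\dist(A^k)\le\epsilon}\le3200\,\epsilon k/(n\kappa)\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:alpha}}

\begin{proof}
Take \eqref{eq:inst} with four index sets of size $n/2$. In each set, give the weight $n^{-2}$ to all indices but one, and call these \emph{light}. There are at least $n/4$ of them in each set. The remaining \emph{heavy} index has weight at least $7/8$. The square roots of the weights in a set add up to at most $3/2$, so $N\le36(\frac12+\epsilon)\le20$. Put
\[
\eta=12\epsilon,\qquad\nu=n^{1/(1+2\alpha)},\qquad\omega=2n/\nu .
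\]
Note that $\omega\ge2$ and $\omega\eta\le1$.

Let $i_0$ be the heavy row of $I_a$. The numbers $r_{i_0}$ and $r_{i_0}(A^t)$ are at least $1/3$ and differ by at most $4\epsilon$. Using $\rho(b,b')\le(b'-b)^2/b'$, we get
\begin{equation}\label{eq:heavy}
\Big|\log\frac{r_{i_0}(A^t)}{r_{i_0}}\Big|\le\eta,\qquad\rho_{i_0}(A^t)\le\frac{\eta^2}3 .
\end{equation}
In particular, an update moves $x_{i_0}$ by at most $\eta$.

Call a light row $i\in I_a$ \emph{far} at time $t$ if $|x_i^t-x_{i_0}^t|\ge(\omega+1)\eta$. By \eqref{eq:rows},
\[
z\eqdef\log\frac{r_i(A^t)}{r_i}=x_i^t-x_{i_0}^t+\log\frac{r_{i_0}(A^t)}{r_{i_0}},
\]
so a far row has $|z|\ge\omega\eta$. The function $e^z-1-z$ is at least $z^2/3$ on $[-1,1]$ and grows as $z$ moves away from zero. Since $r_i\ge1/(3n^2)$, a far row satisfies
\[
\rho_i(A^t)=r_i(e^z-1-z)\ge\frac{\omega^2\eta^2}{9n^2}=\frac{4\eta^2}{9\nu^2}
\overset{\eqref{eq:heavy}}{\ge}\frac{\rho_{i_0}(A^t)}{\nu^2}.
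\]
If at least $n/8$ rows of $I_a$ are far, then $\Psi_\alpha$ selects $i_0$ with probability at most $8\nu^{2\alpha}/n=8/\nu$. Let $Y$ count the iterations, among the first $k$, in which one of the two heavy rows is selected while at least $n/8$ rows of its set are far. Then $\E Y\le16k/\nu$.

Suppose that $\dist(A^k)\le\epsilon$, and take $a$ from Lemma~\ref{lem:lag}. By \eqref{eq:track}, $|x_{i_0}^k-\xi^k|<1$, and so $|x_{i_0}^k|\ge\kappa/8-1\ge\kappa/16$. Assume $x_{i_0}^k>0$, the other case being its mirror image. Consider the cells $[l\eta,(l+1)\eta)$ for the integers $0\le l<Q$, where
\[
Q=\Big\lfloor\frac\kappa{16\eta}\Big\rfloor\ge\frac\kappa{200\epsilon}.
\]
The first update that brings $x_{i_0}$ to at least $(l+1)\eta$ starts in cell $l$. This singles out $Q$ distinct iterations, one for each cell.

At most $Y$ of these iterations have $n/8$ or more far rows in $I_a$. In each of the others, at least $n/8$ light rows have $x_i$ within $(\omega+1)\eta$ of the corresponding cell. During the run, at most $k+n$ pairs (light row $i$, value of $x_i$) occur. Each value is within $(\omega+1)\eta$ of at most $2\omega+4\le4\omega$ cells. Double counting gives $(Q-Y)\,n/8\le4\omega(k+n)$, that is,
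\[
Y+64(k+n)/\nu\ge Q .
\]
By Markov's inequality, the probability of this event is at most
\[
\frac{80(k+n)}{\nu Q}\le\frac{16000\,\epsilon(k+n)}{\nu\kappa}\le32000\,\gamma\le\frac12 .\qedhere
\]
\end{proof}

\subsection{Discussion}

\emph{Uniform marginals.} When $N$ is of order $n$, our bound for Greenkhorn has the same order as that of \citet{LHJ}, and this cannot be avoided. Suppose that $(\frac12+\epsilon)n$ is an integer. Take $I_1$ and $J_2$ of this size, with $p$ and $q$ constant on each index set. Then \eqref{eq:inst} has exactly uniform marginals, and \eqref{eq:lag} forces $\Omega(n\kappa/\epsilon)$ updates in any order.

\emph{Sampling without violations.} The optimal leading term can also be reached without computing $\rho(A^k)$. Consider the fixed distribution $\pi_i=\frac1{4n}+\frac12\sqrt{w_i/N}$, in the spirit of the square-root sampling of \citet{AQRY}. It satisfies $\norm h_1\le4n\dotprod{\pi,h}$ and, by the Cauchy--Schwarz inequality, $(\sum_i\sqrt{w_ih_i})^2\le2N\dotprod{\pi,h}$. The proof of Theorem~\ref{theo:main} uses nothing else about the rule. So the theorem holds for $\pi$ with $(n,N_\Psi)$ replaced by $(2n,2N)$.

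\emph{Unregularized transport.} Let $\norm C_\infty\le1$. \citet[proof of Theorem~1]{AWR} round any scaling $B$ of $e^{-\lambda C}$ of unit mass, in $O(n^2)$ operations, to a plan in $U_{r,c}$ whose cost is within $2\lambda^{-1}\log n+4\dist(B)$ of the optimum. Normalizing an iterate to unit mass at most doubles its error. For $0<\delta\le1$, take $\lambda=4\delta^{-1}\log n$ and $\epsilon=\delta/16$. By \eqref{eq:mainL}, Greenkhorn then finds a $\delta$-optimal plan in $\widetilde O(nN/\delta^2+n^2/\delta)$ operations, where $\widetilde O$ hides logarithms. The previous bound was $\widetilde O(n^2/\delta^2)$. Our optimality claims concern row and column updates only. Methods of a different kind have better asymptotic running times \citep{CMTV,CKLPPS}.

\section{Conclusion}

We showed that the leading term in the complexity of greedy rescaling is set by the effective dimension $N$ of the marginals. Greenkhorn and the rules $\Psi_\alpha$ with $\alpha\ge\log n$ attain the optimal term $LN/\epsilon$, while Sinkhorn and uniform sampling do not. For fixed $\alpha$ and bounded $N$, our results place the worst-case coefficient of $L/\epsilon$ between $n^{1/(1+2\alpha)}$ and $n^{1/(1+\alpha)}$, up to constants. The exact exponent remains open.

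\end{document}
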